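\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\1}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Adyn}{A_{\mathrm{dyn}}}
\newcommand{\Aeq}{A_{\mathrm{eq}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Value of Timing in the Control of Heterogeneous Adoption-Opinion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who promotes a sustainable technology can fix a budget allocation once or keep revising it. We bound what revision can gain, in long-run average adoption, for the mobility-weighted adoption-opinion model of Alutto, Bellotti, Dabbene and Ravazzi. Let $\kappa$ be the largest relative increase in opinion caused by full adoption, let $h$ bound the one-step transition rates, and suppose that $\theta=(1-\kappa-4h)/(1+\kappa)$ is positive. Then every policy that reduces dissatisfaction with average budget $U$, however it depends on time and state, is matched within the factor $\theta$ by permanently funding fewer than $2U+2$ communities. Fewer than $U+2$ communities give the factor $6\theta/7$. The communities are found by convex optimization. The resulting equilibrium is locally stable and can be approached, using a finite lead-in, from any state with adopters. The bounds do not depend on the number of communities, and the social network enters them only through $\kappa$. Three constructions, in which spending varies over time, mark their limits. The budget factor $2$ is the smallest for which the loss vanishes as $\kappa,h\to0$. For every $\kappa>1$, no multiple of the budget guarantees a fixed fraction of the dynamic optimum. The same failure occurs at $\kappa=0$ if opinion campaigns may also be timed.
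\end{abstract}

\section{Introduction}
Programs that support electric vehicles and similar technologies run for years, and the population changes while they run. People adopt, become dissatisfied, abandon the technology and later reconsider it. The planner has to choose whom to support, whether to spend on persuasion or on user experience, and whether to revise these choices as adoption evolves.

Alutto, Bellotti, Dabbene and Ravazzi \cite{source} study the first two choices. Their model couples a susceptible-adopter-dissatisfied cycle with Friedkin-Johnsen opinions \cite{FJ}, and weights contacts by mobility. They simulate four allocation rules, find that reducing dissatisfaction works better than shaping opinions, and leave dynamic adaptation for future work. For related models, predictive controllers are developed in \cite{mpc,mpclong} and compared numerically with constant policies, and necessary conditions for finite-horizon optimality are derived in \cite{mate}. These results do not bound the distance between a given policy and the best possible one. Such a bound must cover every trajectory of a nonlinear, nonmonotone system under arbitrary inputs.

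Whether constant inputs can be beaten is a classical question in advertising \cite{sasieni,feinberg}, where periodic policies can be optimal even in a two-state diffusion model \cite{FN}. In systems theory it is studied as the gain of entrainment. Constant inflow is optimal for a scalar occupancy model \cite{sadeghi,katriel}, and Massas and Margaliot \cite{MM} recently proved that periodic rates cannot raise the throughput of the ribosome flow model. These are the closest results we know. They have no contagion and no budget shared among populations. In the adoption model constant inputs can be beaten, and the problem is to determine by how much.

\subsection{Our contribution}
We work with the discrete-time model of \cite{source} and call spending against dissatisfaction \emph{retention}. Theorem~\ref{th:main} assumes that the feedback strength $\kappa$ and the largest one-step rate $h$ satisfy $\kappa+4h<1$. It shows that a constant all-or-nothing allocation sustains an explicit fraction of the long-run adoption of every retention policy. As $\kappa,h\to0$, the fraction tends to $6/7$ with the same budget and to $1$ with twice the budget, in both cases allowing two extra communities for rounding. To our knowledge this is the first guarantee against all dynamic policies for this family of models.

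Theorem~\ref{th:limits} shows that neither the factor two nor the threshold $\kappa=1$ can be improved. It also separates the two levers. A constant opinion campaign can be replaced by retention at an explicit exchange rate (Proposition~\ref{pr:campaign}), whereas a policy with timed campaigns can beat all constant policies by an arbitrary factor.

We bound averages through a storage function, as in economic predictive control \cite{AAR}. Average budgets and index rules go back to restless bandits \cite{whittle}, and comparison at doubled resources is familiar from routing \cite{RT}. The new ingredient is Lemma~\ref{le:key}, which bounds the first two moments of adoption in one community under arbitrary inputs. Fluctuations help adoption through opinion feedback and hurt it by depleting susceptibles. The lemma lets us set one effect against the other.

\subsection{Outline}
Section~\ref{sec:model} describes the model and its equilibria. Section~\ref{sec:control} compares constant and dynamic policies, and Section~\ref{sec:end} lists what remains open. All proofs are in the Appendix.

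\subsection{Notation}
Vector inequalities are entrywise. We write $\1$ for the vector of ones, $\1_S$ for the indicator vector of a set $S$, and $\rho(\cdot)$ for the spectral radius.

\section{Model description and analysis}\label{sec:model}
There are $n$ communities. Community $i$ has population share $f_i>0$, with $\sum_i f_i=1$, and mobility $m_i>0$. Its visibility is $\mu_i=m_if_i/\sum_jm_jf_j$. The shares of its members who are susceptible, adopters and dissatisfied are $s_i,a_i,d_i\ge0$, with $s_i+a_i+d_i=1$. Its opinion is $x_i\in[0,1]$. Total adoption is $f^Ta$, and visible adoption is $y=\mu^Ta$.

\subsection{Adoption dynamics}
Let $u(t)\in[0,1]^n$ be the retention input, and put
\[
w_i=1-u_i,\qquad p_i=\beta m_ix_iy,\qquad q_i=\gamma x_i .
\]
In terms of within-community shares, the controlled dynamics of \cite{source} are
\begin{equation}\label{eq:sad}
\begin{aligned}
s_i(t+1)&=s_i-p_is_i+q_id_i,\\
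a_i(t+1)&=a_i+p_is_i-\delta_iw_ia_i,\\
d_i(t+1)&=d_i+\delta_iw_ia_i-q_id_i,
\end{aligned}
\end{equation}
with the right-hand sides evaluated at time $t$. We call community $i$ \emph{funded} when $u_i=1$.

\subsection{Opinion dynamics}
Let $x^0\in[0,1]^n$ be the vector of predispositions and $c(t)$ the campaign input, with $0\le c(t)\le\1-x^0$. Opinions follow
\begin{equation}\label{eq:op}
x(t+1)=(I-\Lambda-\Xi)\big(x^0+c(t)\big)+\Lambda Wx(t)+\xi\,y(t),
\end{equation}
where $\Lambda=\mathrm{diag}(\lambda)$, $\Xi=\mathrm{diag}(\xi)$, $\lambda,\xi\ge0$ and $\lambda+\xi\le\1$. Define
\[
P=(I-\Lambda W)^{-1}(I-\Lambda-\Xi),\qquad x^*=Px^0,\qquad v=(I-\Lambda W)^{-1}\xi .
\]
The following holds throughout.

\begin{assumption}
The matrix $W$ is row-stochastic, $\rho(\Lambda W)<1$, and $x_i^*>0$ for all $i$. The rates $\beta,\gamma,\delta_i$ are positive, and $h:=\max_i\max\{\gamma,\beta m_i,\delta_i\}\le1$.
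\end{assumption}

The state space is then invariant. Without campaigns, opinions settle at $x^*$ if nobody adopts and at $x^*+v$ if everybody does. We define the \emph{feedback strength} as
\[
\kappa=\max_i\,v_i/x_i^* .
\]
Thus $\kappa<1$ means that full adoption less than doubles each opinion. This holds on every network if $\xi_i<(1-\lambda_i-\xi_i)x_i^0$ for all $i$.

\subsection{Equilibrium points and stability}
Fix constant inputs $(u,c)$. At an equilibrium the three flows in \eqref{eq:sad} are equal. If $y>0$, this gives $x=x^*+Pc+vy$ and $a_i=\alpha_i(y)$, where
\begin{equation}\label{eq:resp}
\alpha_i(y)=\frac{x_i}{x_i+w_iK_i(y)},\qquad K_i(y)=\frac{\delta_i}{\gamma}+\frac{\delta_i}{\beta m_iy}.
\end{equation}
These equilibria therefore correspond to the fixed points in $(0,1]$ of $\Phi(y)=\sum_i\mu_i\alpha_i(y)$. Each $\alpha_i$ is nondecreasing. We write $\alpha_i^0$ for $\alpha_i$ when $u=c=0$.

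\begin{proposition}\label{pr:stab}
Let $\kappa+4h<1$ and $c=0$, and let $S$ be a nonempty set of communities.
\begin{enumerate}
\item[(i)] Under $u=\1_S$ there is exactly one equilibrium with $y>0$, and it is locally exponentially stable.
\item[(ii)] From every state with $y>0$, some input that equals $\1_S$ after finitely many steps makes the state converge to this equilibrium.
\end{enumerate}
\end{proposition}

For the continuous-time network SIRS model without opinions, uniqueness and local stability were proved by Gatti and Como \cite{GC}. We denote total adoption at the equilibrium in (i) by $A(S)$. The lead-in in (ii) funds everyone and then withdraws support outside $S$ in stages. It does not affect average spending, but it may exceed a cap on spending per step.

\section{Comparison between constant and dynamic control strategies}\label{sec:control}
\subsection{Setting}
For $U>0$, let
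\[
\Adyn(U)=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}f^Ta(t).
\]
The supremum is taken with $c=0$, over all initial states and all sequences $u(t)$ such that $\limsup_T T^{-1}\sum_{t<T}\1^Tu(t)\le U$. This covers feedback and predictive controllers, and in particular all policies with $\1^Tu(t)\le U$ at every step. Let $\Aeq(B)$ be the supremum of $f^Ta$ over all equilibria of all constant inputs $(u,c)$ with $\1^T(u+c)\le B$.

\subsection{Constant opinion-based policies}
Define the exchange rates
\[
\omega_j=\sum_i\frac{P_{ij}}{x_i^*+K_i(1)} .
\]
The next result needs no condition on $\kappa$ and no further condition on $h$.

\begin{proposition}\label{pr:campaign}
For every equilibrium of a constant input $(u,c)$ there is a set $S$ with $|S|<\1^Tu+\omega^Tc+2$ such that the input $(\1_S,0)$ has an equilibrium with at least the same total adoption.
\end{proposition}

At equilibrium, then, a unit of campaign in community $j$ is worth at most $\omega_j$ units of retention. When $\omega\le\1$, concentrated retention is optimal among constant policies, up to two communities. This gives a sufficient condition for the advantage of retention observed in \cite{source}.

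\subsection{Dissatisfaction-based policies}
Put $r_i=\beta m_ix_i^*/\delta_i$ and $k_i=1+\delta_i/(\gamma x_i^*)$. With $0/0=0$, define
\[
\phi_i(y)=\frac{r_iy}{1+k_ir_iy},\qquad
\psi_i(u,y)=u+\frac{(1-u)r_iy}{1-u+k_ir_iy}.
\]
The function $\phi_i\le\alpha_i^0$ is the response of an unfunded community whose opinion is frozen at $x_i^*$. The last term of $\psi_i$ is half the harmonic mean of $r_iy$ and $(1-u)/k_i$, so $\psi_i$ is concave. Hence
\begin{equation}\label{eq:prog}
V(U)=\max\Big\{\sum_if_i\psi_i(u_i,y):\ 0\le y\le\sum_i\mu_i\psi_i(u_i,y),\ \ u\in[0,1]^n,\ \ \1^Tu\le U\Big\}
\end{equation}
is a convex program in $n+1$ variables.

\begin{theorem}\label{th:main}
Let $\kappa+4h<1$, $U>0$ and $\theta=(1-\kappa-4h)/(1+\kappa)$.
\begin{enumerate}
\item[(i)] We have $\theta\Adyn(U)\le V(U)$.
\item[(ii)] There are nonempty sets $S_1,S_2$ with $|S_1|<U+2$ and $|S_2|<2U+2$ such that
\[
A(S_1)\ge\tfrac67V(U)\ge\tfrac67\,\theta\Adyn(U),\qquad A(S_2)\ge V(U)\ge\theta\Adyn(U).
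\]
\item[(iii)] Each set is obtained from a solution of \eqref{eq:prog} by one linear program. For some $\nu\ge0$ and $\hat y\in(0,1]$, it consists of the communities ranked highest, with ties suitably broken, by the index
\[
(f_i+\nu\mu_i)\big(1-\phi_i(\hat y)\big).
\]
\end{enumerate}
\end{theorem}

The first factor of the index combines the size rule and the mobility rule of \cite{source}. The second measures how much of the community would fail to adopt without support. The social network enters \eqref{eq:prog} only through $x^*$.

It matters that the index is used to rank communities. Take identical communities on a complete network, with $\kappa=0$ and $r_i<1-U/n$. The four proportional rules of \cite{source} all give $u_i=U/n$. Then $\Phi(y)<y$ for $y>0$, so only the adoption-free equilibrium exists. Funding $\lfloor U\rfloor$ communities sustains adoption at least $\lfloor U\rfloor/n$.

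\subsection{When timing pays}
\begin{theorem}\label{th:limits}
In each statement below, the model and the budget can be chosen with $h$ arbitrarily small and $U$ arbitrarily large.
\begin{enumerate}
\item[(i)] For every $C\in[1,2)$ there is $\eps>0$, depending only on $C$, such that $\Aeq(CU)\le(1-\eps)\Adyn(U)$ in some model with $\kappa=0$.
\item[(ii)] For all $\kappa>1$, $C\ge1$ and $\eps>0$, we have $\Aeq(CU)<\eps\Adyn(U)$ in some model with feedback strength $\kappa$.
\item[(iii)] For all $C\ge1$ and $\eps>0$ there is a model with $\kappa=0$ and $\Aeq(CU)\le\eps$ in which a periodic input $(u(t),c(t))$, with average total spending at most $U$, sustains average adoption at least $1-\eps$ from a suitable initial state.
\end{enumerate}
\end{theorem}

Since $U$ can be large, adding a fixed amount to the constant budget does not remove these gaps. The examples use widely separated rates, and their spending is not constant in time.

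Part (ii) alternates between low adoption and a high state that is cheap to hold. Parts (i) and (iii) use the dissatisfied compartment. A group that recovers slowly from dissatisfaction settles near its contagion threshold. There it amplifies a weak periodic signal while its mean adoption barely changes. By funding two communities, the planner can then decide when visible adoption occurs and time the remaining spending accordingly.

\section{Conclusion}\label{sec:end}
When $\kappa+4h<1$, a fixed list of funded communities comes within an explicit factor of every dynamic retention policy. No such guarantee exists when $\kappa>1$, or when campaigns can also be timed.

Several questions remain open. We do not claim that $6/7$ or the formula for $\theta$ is optimal, and the range $1-4h\le\kappa\le1$ is not covered. A cap on spending per step may allow a budget factor below two. We have not shown that the lead-in of Proposition~\ref{pr:stab} can be omitted. Finally, the opinion weights in the case study of \cite{source} are drawn at random, so applying the guarantee to its data would first require an estimate of $\kappa$.

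\appendix
Auxiliary symbols are local to each proof.

\begin{proof}[Proof of Proposition~\ref{pr:stab}]
(i) We treat any constant $u\ge\1_S$. Since $\mu^T\1_S\le\Phi\le1$, a positive fixed point exists. At any such point, differentiating \eqref{eq:resp} gives
\[
\frac{y}{\alpha_i}\frac{d\alpha_i}{dy}=s_i+(1-a_i)\frac{v_iy}{x_i}\le1-a_i+\kappa y .
\]
As $\sum_i\mu_ia_i^2\ge y^2$, we get $\Phi'(y)\le1-(1-\kappa)y<1$. So the positive fixed point is unique.

Suppose that the Jacobian at the equilibrium has an eigenvalue $\zeta$ with $|\zeta|\ge1$ and eigenvector $(a',d',x')$. Put $z=\zeta-1$ and $y'=\mu^Ta'$. Then $x'=(\zeta I-\Lambda W)^{-1}\xi y'$, and the Neumann series gives $|x_i'|\le v_i|y'|$. Fix a community, drop its index, and write $\delta$ for $\delta_iw_i$. Linearizing \eqref{eq:sad} and using $ps=\delta a=qd$, we find
\begin{equation}\label{eq:lin}
a'=a\Big(G\frac{y'}y+H\frac{x'}x\Big),\qquad G=\frac{\delta(z+q)}{N},\qquad H=\frac{\delta(z+p+q)}{N},
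\end{equation}
where $N=(z+p)(z+q)+\delta(z+p+q)$. As a polynomial in $\zeta$, $N$ is monic and quadratic, is positive at $\pm1$, and has constant term in $(0,1)$. Its zeros thus lie in the open unit disk. We claim that
\begin{equation}\label{eq:GH}
\re G\le1-(1-3h)a,\qquad|H|\le1 .
\end{equation}
This is clear if $\delta=0$, so let $\delta>0$. By the maximum principle we may take $\zeta=e^{\mathrm i\vartheta}$. Put $\epsilon=1-\cos\vartheta$. Then $\sin^2\vartheta=\epsilon(2-\epsilon)$, and $|z+b|^2=b^2+2\epsilon(1-b)$ for real $b$. Recall that $p,q,\delta\le h<1/4$.

For $G$, let $Q=|z+q|^2\ge3\epsilon/2$ and write $\delta/G=R+\mathrm iJ$. Then
\[
R=p+\delta-\epsilon+p\delta(q-\epsilon)/Q,\qquad J=(1-p\delta/Q)\sin\vartheta .
\]
With $R_0=\delta+(1-3h)p\le1/2$ we have $R\ge R_0+2p\delta-\epsilon$. We show that $R^2+J^2\ge R_0R$. Only the case $0<R<R_0$ needs proof, and there $2p\delta<\epsilon\le1/2$. Hence $p\delta/Q\le1/3$ and $J^2\ge2\epsilon/3\ge R(R_0-R)$, as required. It follows that
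\[
\re G\le\frac{\delta}{R_0}=\frac{s}{s+(1-3h)a}\le1-(1-3h)a .
\]

For $H$, write $\delta/H=\delta+Z$ with $Z=z+pq/(z+p+q)$. Put $b=pq/|z+p+q|^2\le1/4$. Then $\re Z=-\epsilon+b(p+q-\epsilon)$ and $\im Z=(1-b)\sin\vartheta$. If $\epsilon\le1/2$, then $|Z|^2+2\delta\re Z\ge\frac{27}{32}\epsilon-\frac58\epsilon\ge0$. If $\epsilon>1/2$, then $\re Z\le-2\delta$. In both cases $|\delta+Z|\ge\delta$, which proves \eqref{eq:GH}.

If $y'=0$, then $x'=a'=0$, and $(z+q_i)d_i'=0$ gives $d'=0$. So $y'\ne0$. Sum \eqref{eq:lin} with weights $\mu_i$, divide by $y'$ and take real parts. This yields the contradiction
\[
1\le\sum_i\frac{\mu_ia_i}{y}\big(1-(1-3h)a_i+\kappa y\big)\le1-(1-3h-\kappa)y<1 .
\]

(ii) For $\sigma\in[0,1]$, let $E_\sigma$ be the equilibrium with $y>0$ for $u=\1_S+\sigma(\1-\1_S)$. It is continuous in $\sigma$, since the fixed point is unique and lies in $[\mu^T\1_S,1]$. The update map is smooth and each $E_\sigma$ has a Schur stable Jacobian. By compactness there is $\epsilon>0$ such that, for all $\sigma$, the $\epsilon$-ball around $E_\sigma$ lies in its basin.

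Under $u=\1$ we have $y(t)\ge y(0)>0$ and $\liminf x(t)\ge x^*$. So $d$ and $s$ tend to zero and the state tends to $E_1$. Choose $1=\sigma_0>\dots>\sigma_L=0$ with consecutive equilibria less than $\epsilon/2$ apart. Hold each input until the state is within $\epsilon/2$ of its equilibrium, and hold the last one forever.
\end{proof}

\begin{lemma}[Rounding]\label{le:round}
Let $\hat y\in(0,1]$, $0\le b_i\le\alpha_i^0(\hat y)$, and $\chi\in[0,1]^n$ with $\1^T\chi\le B$. Put $l_i=b_i+(1-b_i)\chi_i$ and suppose that $\mu^Tl\ge\hat y$. Then there is a set $S$ with $|S|<B+2$, nonempty if $B>0$, such that $(\1_S,0)$ has an equilibrium with $y\ge\hat y$ and total adoption at least $f^Tl$. For some $\nu\ge0$, the set consists of communities with the largest values of $(f_i+\nu\mu_i)(1-b_i)$.
\end{lemma}
\begin{proof}
Replace $\chi$ by a vertex that maximizes $f^Tl$ subject to $\chi\in[0,1]^n$, $\1^T\chi\le B$ and $\mu^Tl\ge\hat y$. It has at most two fractional entries, so its support $S$ satisfies $|S|<B+2$. Since $b_i<1$, the support is nonempty when $B>0$. Complementary slackness gives the ranking, with $\nu$ the multiplier of the last constraint.

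Under $(\1_S,0)$ we have $\alpha_i(\hat y)\ge l_i$. Thus $\Phi(\hat y)\ge\hat y$ and $\Phi(1)\le1$, so there is a fixed point in $[\hat y,1]$. Monotonicity of the $\alpha_i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:campaign}]
If $y=0$, take $S=\emptyset$. Otherwise put $K_i=K_i(y)$ and $\epsilon_i=(Pc)_i/(x_i+K_i)$. By \eqref{eq:resp},
\[
1-a_i=\frac{w_iK_i}{x_i+w_iK_i}\ge\frac{w_iK_i}{x_i+K_i}=w_i(1-\epsilon_i)\big(1-\alpha_i^0(y)\big).
\]
With $\chi_i=1-w_i(1-\epsilon_i)\in[0,1]$, this gives
\begin{equation}\label{eq:static}
a_i\le\alpha_i^0(y)+\big(1-\alpha_i^0(y)\big)\chi_i,\qquad\chi_i\le u_i+\frac{(Pc)_i}{x_i^*+K_i(1)} .
\end{equation}
Apply Lemma~\ref{le:round} with $\hat y=y$, $b_i=\alpha_i^0(y)$ and $B=\1^Tu+\omega^Tc$.
\end{proof}

For Theorem~\ref{th:main}, fix a trajectory and a sequence of horizons along which average adoption tends to its upper limit. Let $\av{\cdot}$ be the limit of time averages over these horizons along a fixed free ultrafilter. Averages are sums for sequences and integrals for functions of real time. This operation is linear and positive, and it ignores initial segments.

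\begin{lemma}[Two moments of one community]\label{le:key}
Consider \eqref{eq:sad} for one community, with arbitrary sequences $p(t)\in[0,h]$, $q(t)\in[0,\bar q]$ and $u(t)\in[0,1]$, where $0<\delta,\bar q\le h<1$. Let $z>0$ satisfy $\av{-\log(1-p)}\le\delta z$. Then there is $\tau\in[0,1]$ such that, with $E=(1-\tau)z$,
\begin{equation}\label{eq:key}
\av a\le\frac{\av u}{1-h}+E,\qquad
(1-h)\av{a^2}\le\frac{\av u}{1-h}+\tau E,\qquad
(1-h)\Big(1+\frac\delta{\bar q}\Big)E\le\tau\av w .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: interpolation with a constant recovery rate.}
Let $\hat\delta=-\log(1-\delta)$, $\hat q=-\log(1-\bar q)$ and $\ell=\delta/\hat\delta\ge1-h$. For integer $t$ and $t'\in[t,t+1)$, set
\[
\tilde w(t')=-\frac{\log(1-\delta w(t))}{\hat\delta},\qquad\tilde u=1-\tilde w,\qquad\tilde a(t')=a(t)\,e^{-\hat\delta\tilde w(t)\,(t'-t)} .
\]
Convexity of $-\log(1-\delta w)$, the bound $\log(1+b)\le b$, and Jensen's inequality give
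\begin{equation}\label{eq:interp}
0\le\tilde w\le w(t),\qquad\tilde u\le\frac{\ell u(t)}{1-h},\qquad\int_t^{t+1}\tilde a\ge\ell a(t),\qquad\int_t^{t+1}\tilde a^2\ge\ell^2a(t)^2 .
\end{equation}
Let $\tilde d$ be the continuous solution of $\dot{\tilde d}=\hat\delta\tilde w\tilde a-\hat q\tilde d$ with $\tilde d(0)=0$, and put $\tilde s=1-\tilde a-\tilde d$. The inflow to $\tilde d$ during $[t,t+1)$ is $\delta w(t)a(t)$. So $\tilde d(t+1)\le(1-\bar q)\tilde d(t)+\delta w(t)a(t)$, and induction gives $\tilde d(t)\le d(t)$. Hence $\tilde s(t)\ge s(t)$ at integer times.

Between integers, $\dot{\tilde s}=\hat q\tilde d\ge0$. At time $t+1$, both $\tilde s$ and $1-\tilde a$ drop by $p(t)s(t)$, which is at most the fraction $p(t)$ of their current values. If $\tilde s$ vanishes identically, then $\tilde d\equiv0$, $\tilde a\equiv1$ and $u\equiv1$, and $\tau=1$ works. Otherwise $\tilde s>0$ from some time on, and we discard the earlier times.

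The functions $\log\tilde s$ and $\log(1-\tilde a)$ are nonpositive and drop by at most $-\log(1-p(t))$ at time $t+1$. Their average growth between jumps is therefore at most $\delta z$. With $j=\hat q\tilde d/\hat\delta$ and $\tilde z=\ell z$, this says
\begin{equation}\label{eq:logs}
\Big\langle\frac j{\tilde s}\Big\rangle\le\tilde z,\qquad\Big\langle\frac{\tilde w\tilde a}{1-\tilde a}\Big\rangle\le\tilde z .
\end{equation}

\emph{Step 2: a dissipation inequality.}
Fix $\sigma\in[0,1]$ and define
\[
k=1+\frac{\hat\delta}{\hat q},\qquad g=\sqrt{kj},\qquad b=1-\frac\sigma{1+g},\qquad G=\frac{b^2}k .
\]
Note that $\tilde d=(k-1)j$ and $g^2=j+\tilde d$. We claim that, at all times,
\begin{equation}\label{eq:diss}
\tilde a-\tilde u+(1-G)(j-\tilde w\tilde a)\le\sigma^2\frac j{\tilde s}+\frac{(1-\sigma)^2}k\,\tilde w .
\end{equation}
Both sides are affine in $\tilde w$, so it suffices to check $\tilde w=1$ and $\tilde w=0$.

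For $\tilde w=1$, the left side is $\big(b^2(1-\tilde s-g^2)+g^2\big)/k$. Substituting $\sigma=(1-b)(1+g)$ verifies the identity
\[
b^2(1-g^2)+g^2-(1-\sigma)^2=2b\sigma g .
\]
So \eqref{eq:diss} reduces to $2b\sigma g\le b^2\tilde s+\sigma^2g^2/\tilde s$, which is true.

For $\tilde w=0$, we use $1-G\le(k-1)+2\sigma/(1+g)$ and $g\ge\sqrt j$. They give
\[
(1-G)j\le\tilde d+2\sigma\sqrt j\le\tilde d+\tilde s+\sigma^2j/\tilde s,
\]
which is \eqref{eq:diss} in this case.

Now $G$ is a continuous function of $\tilde d$ alone, and $j-\tilde w\tilde a=-\dot{\tilde d}/\hat\delta$. So $(1-G)(j-\tilde w\tilde a)$ is the time derivative of a bounded function and has average zero. Average \eqref{eq:diss}, use \eqref{eq:logs} and $\tilde w\le w$, and take $\sigma=\av w/(\av w+k\tilde z)$. We obtain
\[
\tilde E:=\max\{\av{\tilde a}-\av{\tilde u},0\}\le\frac{\tilde z\av w}{\av w+k\tilde z}.
\]
Thus $\tau:=1-\tilde E/\tilde z$ lies in $[0,1]$, $\tilde E=\ell E$, and $k\tilde E\le\tau\av w$. Since $\ell k=\ell+\delta/\hat q\ge(1-h)(1+\delta/\bar q)$, the third inequality of \eqref{eq:key} follows. The first follows from $\av{\tilde a}\le\av{\tilde u}+\tilde E$ and \eqref{eq:interp}.

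\emph{Step 3: the second moment.}
We have $\tilde E\le\av{\tilde w\tilde a}$. By Cauchy-Schwarz and \eqref{eq:logs}, $\tilde E^2\le\tilde z\av{\tilde a(1-\tilde a)}$. Therefore
\[
\av{\tilde a^2}\le\av{\tilde a}-(1-\tau)\tilde E\le\av{\tilde u}+\tau\tilde E .
\]
Divide by $\ell$ and use \eqref{eq:interp} to get the second inequality of \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Consider an admissible trajectory. Then $\1^T\av u\le U$. If $\av y=0$, average adoption is zero, so assume $\av y>0$. Solving \eqref{eq:op} gives
\[
x(t)=x^*+\sum_{l<t}(\Lambda W)^l\xi\,y(t-1-l)+(\Lambda W)^t(x(0)-x^*).
\]
The vectors $(\Lambda W)^l\xi$ are nonnegative and sum to $v$. Using $2y(t)y(t')\le y(t)^2+y(t')^2$, we obtain
\[
\limsup_tx_i(t)\le(1+\kappa)x_i^*,\qquad\av{x_iy}\le x_i^*\big(\av y+\kappa\av{y^2}\big).
\]
Put
\[
\kappa_1=\kappa+2h,\qquad\kappa_2=\frac{\kappa_1}{1-h}<1,\qquad Y=\av y+\kappa_1\av{y^2}.
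\]
Since $(1-\kappa_2)(1-h)^2=(1-\kappa-3h)(1-h)$, we have
\begin{equation}\label{eq:theta}
\theta\le\frac{(1-\kappa_2)(1-h)^2}{1+\kappa}.
\end{equation}

For large $t$, $-\log(1-p_i)\le p_i+p_i^2\le p_i+2h\beta m_ix_i^*y^2$. Hence $\av{-\log(1-p_i)}\le\delta_ir_iY$. Also for large $t$,
\[
q_i\le\bar q:=\gamma\min\Big\{1,\frac{1+\kappa}{1-h}x_i^*\Big\},\qquad\text{and}\qquad1+\frac{\delta_i}{\bar q}\ge\frac{1-h}{1+\kappa}k_i .
\]
Apply Lemma~\ref{le:key} to community $i$ with $z=r_iY$. Its third inequality and \eqref{eq:theta} give $\theta k_iE\le(1-\kappa_2)\tau\av{w_i}$. If $E>0$, then $\av{w_i}>0$ and
\[
\psi_i(\av{u_i},\theta Y)-\av{u_i}=\frac{\theta E}{1-\tau+\theta k_iE/\av{w_i}}\ge\frac{\theta E}{1-\kappa_2\tau}\ge\theta E(1+\kappa_2\tau).
\]
The final lower bound also holds if $E=0$. The first two inequalities of the lemma give
\[
\av{a_i}+\kappa_1\av{a_i^2}\le\frac{1+\kappa_2}{1-h}\av{u_i}+E(1+\kappa_2\tau).
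\]
By \eqref{eq:theta}, $\theta(1+\kappa_2)\le1-h$. Combining these bounds,
\begin{equation}\label{eq:dom}
\psi_i(\av{u_i},\theta Y)\ge\theta\big(\av{a_i}+\kappa_1\av{a_i^2}\big)\qquad\text{for all }i.
\end{equation}
Sum \eqref{eq:dom} with weights $\mu_i$ and use $\sum_i\mu_ia_i^2\ge y^2$. The result is $\sum_i\mu_i\psi_i(\av{u_i},\theta Y)\ge\theta Y$, so $(\av u,\theta Y)$ is feasible for \eqref{eq:prog}. Summing with weights $f_i$ now gives $V(U)\ge\theta\av{f^Ta}$.

(ii), (iii) Let $(u,y)$ solve \eqref{eq:prog}. We may assume $y>0$. Indeed, if $y=0$, then $u\neq0$ because $V(U)>0$, and $y$ can be raised to $\mu^Tu$. Also $y\le1$, since $\psi_i\le1$. Put $L_i(\chi,y)=\chi+(1-\chi)\phi_i(y)$. We claim that
\begin{equation}\label{eq:two}
L_i(2u_i-u_i^2,y)\ge\psi_i(u_i,y),\qquad L_i(u_i,\tfrac67y)\ge\tfrac67\psi_i(u_i,y).
\end{equation}
Drop the index, and let $w=1-u$ and $Z=kry$. Multiply the difference of the two sides of each inequality by $k\ge1$. For the first we get
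\[
kuw+\frac{w^2Z}{1+Z}-\frac{wZ}{w+Z}\ge\frac{w^2}{w+Z}-\frac{w^2}{1+Z}\ge0 .
\]
For the second we get
\[
\frac{ku}7+\frac{6wZ}{7+6Z}-\frac{6wZ}{7(w+Z)}\ge\frac{6Z^2-u(36w-7)Z+7uw}{7(7+6Z)(w+Z)} .
\]
The numerator is nonnegative if $w\le7/36$, or if $u(36w-7)^2\le168w$. For $7/36<w\le7/8$, the latter follows from $u(36w-7)\le841/144<6$ and $36w-7\le28w$. For $w>7/8$, it follows from $29^2/8<147$. This proves \eqref{eq:two}.

Apply Lemma~\ref{le:round} with $b_i=\phi_i(\hat y)$. The choice $\hat y=6y/7$, $\chi=u$, $B=U$ gives $S_1$. The choice $\hat y=y$, $\chi_i=2u_i-u_i^2$, $B=2U$ gives $S_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}(ii)]
Take $n$ identical communities with $m_i=x_i^0=1$, $\lambda_i=0$ and $\xi_i=\kappa/(1+\kappa)$. Then necessarily $c=0$, total adoption equals $y$, and $x_i(t+1)=x^*(1+\kappa y(t))$ with $x^*=1/(1+\kappa)$. Since $\kappa>1$, the function $g(y)=x^*(1+\kappa y)(1-y)$ has its maximum $g_1>g(0)$ at $y_1=(\kappa-1)/(2\kappa)$. For a small $\varrho>0$, choose $\delta/\beta=g_1$ and $\delta/\gamma=\varrho$. The common scale of the rates is free, so $h\le1/2$ can be as small as we wish. Let $U=bn$.

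\emph{Constant inputs.} At an equilibrium with $y>0$ and budget $CU$, \eqref{eq:static} gives $1-y\ge(1-Cb)(1-\alpha^0(y))$. This rearranges to
\[
yF(y)\le Cb,\qquad F(y):=1-\frac{g(y)}{g_1+\varrho y}.
\]
The function $F$ is continuous and positive on $[0,1]$, and $F(0)$ depends only on $\kappa$. So for fixed $\varrho$ and all small $b$, we have $\Aeq(CU)\le2Cb/F(0)$.

\emph{A periodic input.} Put $\bar u=\varrho/(x^*g_1)$, which is below $1$ for small $\varrho$. Let $\Omega$ be the set of states with
\[
a_i\ge y_1,\qquad d_i\le\varrho/x^*,\qquad x_i\ge x_1:=x^*(1+\kappa y_1)\qquad\text{for all }i.
\]
It is invariant while $u\ge\bar u\1$. This is immediate for the bounds on $d_i$ and $x_i$. For $a_i$ we have
\[
a_i(t+1)\ge a_i+\beta x_1y_1(1-a_i-\varrho/x^*)-\beta g_1(1-\bar u)a_i .
\]
The right side is nondecreasing in $a_i$ and is at least $y_1$ at $a_i=y_1$.

Start one community at full adoption and always fund it, so that $y\ge1/n$. The input $u=\1$ then leads into $\Omega$ within a number of steps that does not depend on the state. In each period, perform this reset, apply $\bar u$ to the other communities for a fraction $b/(2\bar u)$ of the period, and give them nothing for the rest. As the period grows, average spending is at most $1+U/2+o(1)$, which is below $U$ when $U>2$. Hence $\Adyn(U)\ge y_1b/(2\bar u)$, and
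\[
\frac{\Aeq(CU)}{\Adyn(U)}\le\frac{4C\bar u}{y_1F(0)} .
\]
Choose $\varrho$ small, then $b<\bar u$ small, and then $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}(i) and (iii)]
\emph{Step 1: the population.}
Take $\Lambda=\Xi=0$, so that $\kappa=0$ and $x(t+1)=x^0+c(t)$. We specify rates per unit of a continuous time. The model is obtained by multiplying $\beta,\gamma,\delta_i$ by a step $\Delta$, which is chosen last and divides the period $T$ below. Then \eqref{eq:sad} is an Euler scheme, $h\to0$ as $\Delta\to0$, and the equilibria do not depend on $\Delta$.

There are $M$ identical \emph{amplifiers}, one \emph{pump}, one \emph{seed} and $N$ identical \emph{targets}. The total visibilities of the four types are
\[
\mu_A,\qquad\mu_A\eta\zeta,\qquad\mu_A\eta\zeta^2,\qquad\mu_A\eta\zeta',
\]
where $\eta>0$, $0<\zeta'\le\zeta<1$, and $\mu_A$ makes the sum equal to one. For the first three types we prescribe $b_i=\beta m_ix_i^0$, $q_i=\gamma x_i^0$ and $\delta_i$. For the targets we prescribe $x^0$, $\beta m$ and $\delta$. For every large $\gamma$ these data define a model: set $x_i^0=q_i/\gamma$ and $\beta m_i=\gamma b_i/q_i$ for the first three types, and take $f_i$ proportional to $\mu_i/m_i$. As $\gamma\to\infty$, the population share of the targets tends to one.

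The seed has unit rates, starts at full adoption and is always funded. Hence $y\ge\mu_A\eta\zeta^2$. Fix $D\in(0,1)$. The pump is funded exactly during the \emph{on-phase} $t\bmod T\in[0,DT)$. The amplifiers are never funded and have $(b_i,q_i,\delta_i)=(2/\mu_A,2\eta,1)$.

\emph{Step 2: shaping visible adoption.}
Given $\epsilon\in(0,D)$, we fix $\zeta$, $T$, $\eta$, the pump rates and $\zeta'$, in this order, so that the following hold for any behavior of the targets.
\begin{enumerate}
\item[(a)] From a suitable initial state and for small $\Delta$, we have $y(t)\ge(1-\epsilon)\eta/D$ whenever $t\bmod T\in[\epsilon T,DT)$.
\item[(b)] Given $\gamma$ and $B$, if $M$ is large, then every equilibrium of a constant input with $\1^T(u+c)\le B$ has $y\le(1+\epsilon)\eta$.
\end{enumerate}

Write $\eta X$ for the adoption of an amplifier, $d$ for its dissatisfied share, and $y=\mu_A\eta(X+z)$. Here $z$ is the contribution of the other three types. Then
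\begin{equation}\label{eq:amp}
\dot X=2(X+z)(1-d-\eta X)-X,\qquad\dot d=\eta(X-2d).
\end{equation}
First let $z$ be the ideal signal $z^0$, equal to $\zeta^2+\zeta$ in the on-phase and to $\zeta^2$ otherwise. Its mean is $\bar z=\zeta^2+D\zeta$. For $\eta=0$ and fixed $d\in(1/2,1)$, the first equation is linear and stable. Its periodic solution is positive and has mean $2(1-d)\bar z/(2d-1)$. This mean has negative derivative in $d$, and it equals $2d$ at a unique $d_0\in(1/2,1)$, which does not depend on $T$. At $d=d_0$, during the on-phase, $X+z^0$ relaxes at rate $2d_0-1$ towards
\[
\frac{\zeta^2+\zeta}{2d_0-1}=\frac{d_0}{1-d_0}\cdot\frac{1+\zeta}{D+\zeta}>\frac{1+\zeta}{D+\zeta}.
\]
Choose $\zeta\le\epsilon/8$ so that the last number exceeds $(1-\epsilon/2)/D$. For large $T$, the periodic solution then satisfies $X+z^0>(1-\epsilon/2)/D$ on $[\epsilon T,DT)$.

The period map of \eqref{eq:amp} has the form $(X,d)\mapsto(F,d+\eta Q)$, with $F$ and $Q$ smooth in $(X,d,\eta)$. At $\eta=0$, the solution just found satisfies $F=X$ and $Q=0$. There $F_X=e^{-(2d_0-1)T}<1$, and the derivative of $Q$ along the curve $F=X$ is
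\[
-\chi:=Q_d+\frac{Q_XF_d}{1-F_X}<0 .
\]
The implicit function theorem gives a nearby fixed point for small $\eta>0$. Its multipliers are $F_X+O(\eta)$ and $1-\chi\eta+O(\eta^2)$, so it is exponentially stable. Since $\mu_A\to1$ as $\eta\to0$, we can fix $\eta$ so that the inequality in (a) holds along this orbit with a positive margin.

The fixed point has arbitrarily small compact neighborhoods that the period map sends into their interiors. Hence $X$ stays uniformly close to this orbit if $z$ is bounded, the integral of $|z-z^0|$ over each period is small, and the Euler step is small. Because $y\ge\mu_A\eta\zeta^2$, large pump rates $b_i,q_i$ bring the pump arbitrarily close to full adoption arbitrarily soon after funding starts. A much larger $\delta_i$ brings its adoption arbitrarily close to zero arbitrarily soon after funding stops. The targets add at most $\zeta'$ to $z$. Choosing these rates large and $\zeta'$ small proves (a).

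For (b), let $Y=y/(\mu_A\eta)>0$. An amplifier has $\alpha_i^0(y)\le2\eta Y/(1+Y)$. If $M\ge B/(\eta\zeta x_i^0)$, then \eqref{eq:static} gives $Y\le2Y/(1+Y)+4\zeta$. Hence $Y\le1+8\zeta\le1+\epsilon$.

\emph{Step 3: the targets.}
Put $\beta m=R\delta/\eta$, with $R$ specified below, and start the targets with $d=0$. Their non-adopting share $e=1-a$ satisfies
\begin{equation}\label{eq:target}
\dot e=\delta w-(p+\delta w)e+pd,\qquad p=R\delta xy/\eta .
\end{equation}
Since $d\le\delta/(\gamma x^0)$, the term $pd$ tends to zero uniformly as $\gamma\to\infty$. In both parts we first fix $D$, $R$ and $x^0$. We then choose, in order, $\epsilon$, the data of Step 2, $\delta$, $\gamma$, $N$, $M$ and $\Delta$. The symbol $o(1)$ denotes an error that these choices make as small as we wish. The number $N$, and hence the budget, can be arbitrarily large.

\emph{Part (i).} Choose $D$ with $0<1-D<2-C$. Then $D^2<1-C(1-D)$, so for large $R$,
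\begin{equation}\label{eq:gap}
\frac{D^2}{D+R}<\frac{1-C(1-D)}{1+R}.
\end{equation}
Give the targets $x^0=1$, take $\delta$ large, and fund them exactly outside the on-phase. Average spending is at most $U=(1-D)N+2$. By \eqref{eq:target}, $e$ relaxes at a rate at least proportional to $\delta$. It relaxes to $o(1)$ outside the on-phase and, by (a), to at most $D/(D+R)+o(1)$ on $[\epsilon T,DT)$. Thus
\[
1-\Adyn(U)\le\frac{D^2}{D+R}+o(1).
\]
The targets admit no campaign, since $x^0=1$. By (b) and \eqref{eq:static},
\[
1-\Aeq(CU)\ge\frac{1-CU/N}{1+R(1+\epsilon)}-o(1)=\frac{1-C(1-D)}{1+R}-o(1).
\]
The gap in \eqref{eq:gap} depends only on $C$, which proves (i).

\emph{Part (iii).} For a small $\sigma>0$, give the targets $x^0=\sigma^2$, and let $R=1/\sigma$ and $D=\sigma^3$. Take $\delta$ small. The targets receive no retention, and they receive the campaign $c=1-x^0$ exactly during the on-phase. Average total spending is at most $U=DN+2$. By (a), the integral of $p$ over any interval of length $T$ is at least $(1-o(1))R\delta T$. So \eqref{eq:target} gives
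\[
e(t+T)\le\exp\big(-(1-o(1))R\delta T\big)\,e(t)+(1+o(1))\delta T .
\]
Hence $\limsup_te(t)\le1/R+o(1)$, and average adoption is at least $1-\sigma-o(1)$. For constant inputs, (b) and \eqref{eq:static} give
\[
\Aeq(CU)\le Rx^0(1+\epsilon)+\frac{CU}{Nx^0}+o(1)=(1+C)\sigma+o(1).
\]
Taking $\sigma<\eps/(1+C)$ proves (iii).
\end{proof}
\end{document}
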